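# Gaussian Process Posteriors Find the Structural Dimension under Gaussian Designs, but Can Miss It on the Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

A rescaled squared exponential Gaussian process, composed with a projection of random rank, is a standard Bayesian prior for multi-index regression. Its posterior predicts at a nearly optimal rate, but whether it finds the dimension $d$ of the central mean subspace has been open. We answer this question in fixed ambient dimension $p$. Under every nondegenerate Gaussian design, the posterior recovers the dimension and the subspace for every bounded Hölder link. No upper limit on smoothness is needed, which is new even for variable selection. Under general designs, recovery holds for links satisfying a finite smoothness condition. Without that condition it can fail. For the uniform design on the unit ball with $d<p<3d-3$, and a Baire-generic infinitely differentiable link, the posterior overestimates the dimension along a subsequence. The same happens for every $d<p$ after an arbitrarily small Hölder perturbation of the Gaussian density.

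## Introduction

Gaussian process priors are widely used in nonparametric regression because a hyperprior on their length scale adapts to unknown smoothness (van der Vaart and van Zanten 2009). Adding a random projection lets them adapt to low-dimensional structure as well. Consider independent observations $\mathcal D_n=\{(X_i,Y_i)\}_{i\le n}$ from
$$
Y=f_0(X)+\varepsilon,\qquad f_0(x)=f_0(P_0x). \tag{1}
$$
Here $X\in\mathbb R^p$ has law $Q$, the noise $\varepsilon\sim N(0,1)$ is independent of $X$, and $P_0$ is the orthogonal projection onto a subspace $S_0$ of dimension $1\le d<p$. The smallest such $S_0$ is the central mean subspace (Cook and Li 2002). We call $d$ the structural dimension and the restriction of $f_0$ to $S_0$ the link.

The subspace projection prior draws a dimension $k$, a subspace $S$ of that dimension and an inverse length scale $a$. Given $\theta=(a,S)$, the regression function is a centered Gaussian process with covariance
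$$
K_\theta(x,x')=\exp\{-a^2|P_S(x-x')|^2\}. \tag{2}
$$
Priors of this type were introduced by Tokdar, Zhu and Ghosh (2010). Tokdar (2011) showed that the posterior contracts at nearly the $d$-dimensional minimax rate. Odin, Bachoc and Lagnoux (2024), working on the unit ball, extended these rates to growing $p$ and proved subspace recovery when $d$ is known. They left open whether the posterior excludes dimensions larger than $d$.

Accurate prediction does not decide this question. A subspace that misses a relevant direction incurs a positive excess risk, and Xu and Yu (2024) use this property to recover $S_0$ with neural networks of known first-layer rank. A subspace that strictly contains $S_0$ incurs no such risk.

The closest positive result concerns variable selection, where $S$ ranges over coordinate subspaces. Jiang and Tokdar (2021) proved consistency for independent Gaussian covariates, with $p$ allowed to grow. They require the truth to have finite smoothness, so that an extra variable slows the achievable rate by a power of $n$. This excludes infinitely differentiable links, and links whose apparent smoothness varies widely across scales.

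We show that the answer depends on the design. For Gaussian covariates with any nonsingular covariance, the posterior selects the correct dimension for every bounded Hölder link. The proof turns each fit in a larger model into a nearly equally good fit in the true model, by conditioning on $P_0X$ and smoothing the residual. For general designs, we prove consistency under a finite smoothness condition and show that it can fail otherwise.

The failure on the ball has a geometric cause. Write $x=(z,w)$ with $z\in S_0$. On the shell where $1-|z|^2$ is of order $1/\omega$, the irrelevant coordinate $w$ is of order $\omega^{-1/2}$. A model that includes $w$ can therefore partly fit a feature of frequency $\omega$ while using only frequency $\sqrt\omega$. This saving can exceed the price of the extra dimension.

Throughout, $L=\log n$ and $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|_Q$ and $\langle\cdot,\cdot\rangle_Q$ for the norm and inner product of $L^2(Q)$, and $C^\beta$ for the Hölder space of bounded functions of order $\beta$. The reproducing kernel Hilbert space (RKHS) of (2) is $H_\theta$, with norm $\|\cdot\|_\theta$. For $\theta=(b,S_0)$ we write $H_b$ and $\|\cdot\|_b$, and view the elements as functions on $S_0\cong\mathbb R^d$. The number $\tau(S)=\|(I-P_S)P_0\|_{\rm op}$ measures how far $S$ is from containing $S_0$. Sums such as $\sum\varepsilon u$ mean $\sum_i\varepsilon_iu(X_i)$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $\theta$.

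## Theoretical Justifications

### Consistency under Gaussian Designs

**Assumption 1 (Design).** $Q$ has a density $q(x)\le Ce^{-c|x|^2}$. The set $\Omega=\{q>0\}$ is open and convex, and $q$ is bounded away from zero on its compact subsets.

**Assumption 2 (Link).** $f_0\in C^\beta(\mathbb R^p)$ for some $\beta>0$. If $f_0$ is constant on every segment in $\Omega$ parallel to $v$, then $P_0v=0$.

**Assumption 3 (Prior).** Each $k\in\{1,\dots,p\}$ has positive prior probability. Given $k$, the subspace $S$ is uniform on the Grassmannian. Independently of $S$, the parameter $a$ has a density $\pi_k$ on $[a_0,\infty)$, where $a_0>0$. For some $\nu\ge0$ and all large $t$,
$$
\exp(-Ct^k\log^\nu t)\le \pi_k(t)\le \exp(-ct^k).
$$

Assumption 2 says that $S_0$ is the central mean subspace. Assumption 3 includes a gamma prior on $a^k$ truncated away from zero. All our results also hold for variable selection, where $S$ is uniform over the coordinate subspaces of dimension $k$ and $S_0$ is a coordinate subspace. The proofs are the same.

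We say that the posterior *selects* $S_0$ if, for every $\delta>0$,
$$
\Pi\big(\dim S=d,\ \|P_S-P_0\|_{\rm op}\le\delta\mid\mathcal D_n\big)\to1\quad\text{in probability}.
$$

**Theorem 1.** *Let $Q=N(\mu,\Sigma)$ with $\Sigma$ nonsingular. Under Assumptions 2 and 3, the posterior selects $S_0$.*

For variable selection, the conclusion reads $\Pi(S=S_0\mid\mathcal D_n)\to1$. For fixed $p$ and bounded Hölder links, this removes both the finite smoothness and the independence required by Jiang and Tokdar (2021).

### Consistency and Failure under General Designs

Let $\nabla_yf=f(\cdot+y)-f$. The next assumption is a local version of the finite smoothness condition of Jiang and Tokdar.

**Assumption 4 (Finite smoothness).** There are $\alpha<\beta(1+1/d)$ and a closed ball $U\subset\Omega$ such that, for every integer $J\ge1$,
$$
\liminf_{t\downarrow0}\ t^{-\alpha}\sup_{|y|\le t}\|\nabla_y^Jf_0\|_{L^2(U)}>0 .
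$$

**Theorem 2.** *Under Assumptions 1–4, the posterior selects $S_0$.*

Theorem 2 covers every density bounded above and below on the unit ball. The next theorem shows that Assumption 4 cannot be dropped there.

Take $S_0=\operatorname{span}(e_1,\dots,e_d)$. Let $\mathcal C$ be the set of links that satisfy Assumption 2 and have bounded derivatives of all orders. It is a nonempty open subset of the Fréchet space defined by the norms $\|\cdot\|_{C^j}$, so it is a Baire space.

**Theorem 3.** *Suppose Assumption 3 holds. In each case below, for all links in a dense $G_\delta$ subset of $\mathcal C$,*
$$
\limsup_{n\to\infty}\ \mathbb E\,\Pi(\dim S>d\mid\mathcal D_n)=1 .
$$

*(a) $Q$ is uniform on the unit ball and $d<p<3d-3$.*

*(b) $d<p$ and $0<\gamma<d/2$ are arbitrary, and $q$ is a suitable perturbation of $q_0$, where $q_0$ is the standard normal density or the uniform density on the ball. The difference $q-q_0$ can be taken compactly supported with arbitrarily small $C^\gamma$ norm.*

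The smallest instance of (a) is $d=3$, $p=4$. Part (b) applies already to single-index models.

## Proofs

### Preliminaries

We take $n$ large. Fix $C_0$ so that $\mathbb B=\{|x|\le C_0\sqrt L\}$ satisfies $Q(\mathbb B^c)\le n^{-7}$. We work on the event that all $X_i\in\mathbb B$ and $\sum Y_i^2\le Cn$. Its probability tends to one.

Let $\mathbf K_\theta$ be the kernel matrix of the sample, and put $\mathcal R(h)=\sum(Y-h)^2$ and $D(\theta)=\log\det(I+\mathbf K_\theta)$. The posterior of $\theta$ is $e^{-F(\theta)/2}\,d\Pi(\theta)/\mathcal M$, where $\mathcal M$ is the normalizing constant and
$$
F(\theta)=Y^\top(I+\mathbf K_\theta)^{-1}Y+D(\theta)=\min_{h\in H_\theta}\{\mathcal R(h)+\|h\|_\theta^2\}+D(\theta).
$$
Denote the minimizer by $h_\theta$. Since a likelihood ratio has mean one,
$$
\mathbb E\exp\{(\textstyle\sum\varepsilon^2-F(\theta))/2\}=1. \tag{3}
$$

We have $|F(\theta)-F(\theta')|\le Cn\|\mathbf K_\theta-\mathbf K_{\theta'}\|_{\rm op}$. Hence, for $a\le n$, moving $a$ and $P_S$ by at most $n^{-6}$ changes $F$ by at most one. Partition $\{\theta:a\le n\}$ into at most $n^C$ *cells* of this diameter, and fix a representative of each. The same estimate and Assumption 3 give
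$$
\mathcal M\ge\exp\{-F(\theta)/2-CL-Ca^k\log^\nu a\} \tag{4}
$$
whenever $C\le a\le n/2$ and $S$ is in the support of the prior.

The spectral measure of $K_\theta$ is $N(0,2a^2P_S)$. With Fourier transforms taken on $S$,
$$
\|h\|_\theta^2=c_ka^k\int|\hat h(\xi)|^2e^{|\xi|^2/(4a^2)}\,d\xi . \tag{5}
$$
We use three standard consequences.

* **(R1)** If one spectral density is at most $M$ times another, the first RKHS is contained in the second, and squared norms grow by a factor of at most $M$. In particular, $\|g\|_b^2\le(b/a)^d\|g\|_a^2$ for $b\ge a$.
* **(R2)** For $j\ge0$, $|\partial_v^jh|\le(2a|P_Sv|)^j\sqrt{j!}\,\|h\|_\theta$. Mixed derivatives of order $j$ are bounded by $C_ja^j\|h\|_\theta$.
* **(R3)** If $v\in L^2(S)$ and $\sigma\ge1/b$, then $\|v*N(0,\sigma^2I)\|_{(b,S)}^2\le Cb^k\|v\|_{L^2}^2$.

For $u=h-h'$ with given $h\in H_\theta$ and $h'\in H_{\theta'}$, put
$$
\|u\|_*^2=\textstyle\sum u^2+\|h\|_\theta^2+\|h'\|_{\theta'}^2 .
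$$

**Lemma 1.** *Fix $\theta=(a,S)$ and $\theta'=(a',S')$, of dimensions $k,k'$, with $a_0\le a,a'\le n$. Let $N=(aL)^k+(a'L)^{k'}$. Let $R$ be a measurable map from $\mathbb R^p$ to a separable Hilbert space, with $\|R\|\le\rho$. For any fixed $r>0$, with probability at least $1-Cn^{-r}$, all $u=h-h'$ satisfy*

*(a) $n\|u\|_Q^2\le CL\|u\|_*^2$;*

*(b) $|\sum\varepsilon u|\le C\sqrt N\|u\|_*$;*

*(c) $\|\sum Ru-n\mathbb E(Ru)\|\le C\rho\sqrt{NL}\,\|u\|_*$.*

*On the same event,*

*(d) $D(\theta)\le Ca^kL^{k+1}$. If $Q$ is Gaussian and $a^k\le n^{1-\zeta}$ for a fixed $\zeta>0$, then also $D(\theta)\ge ca^kL^{k+1}$.*

Since $r$ is arbitrary, we may apply the lemma simultaneously to any deterministic family of $n^C$ triples $(\theta,\theta',R)$.

*Proof.* Under $N(0,s^2I)$, the eigenvalues of $K_\theta$ are $(1-\varrho)^k\varrho^{j_1+\dots+j_k}$ for $j\in\mathbb N_0^k$, where
$$
\varrho=\frac{\sqrt{1+8a^2s^2}-1}{\sqrt{1+8a^2s^2}+1}
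$$
(Rasmussen and Williams 2006, Section 4.3.1). For $a\ge a_0$, both $1-\varrho$ and $\log(1/\varrho)$ are of order $1/a$.

Let $\Phi(x)=(K_\theta(x,\cdot),K_{\theta'}(x,\cdot))$, so that $\|\Phi\|^2=2$. Put $V=n\mathbb E\,\Phi\otimes\Phi$ and $\hat V=\sum\Phi\otimes\Phi$. For large $s$, the density $q$ is at most a constant times that of $N(0,s^2I)$. In each RKHS keep the eigenfunctions with all indices at most $CaL$, respectively $Ca'L$. This gives a projection $E$ of rank at most $CN$ such that $\operatorname{tr}(I-E)V\le n^{-r}$.

By Markov's inequality, $\operatorname{tr}(I-E)\hat V\le1$ with probability at least $1-n^{-r}$. The eigenvalues of $\hat V$ beyond the first $CN$ then sum to at most one, and all its eigenvalues are at most $2n$. Taking $\theta'=\theta$ gives the upper bound in (d).

Let $\mathbf K=\mathbf K_\theta+\mathbf K_{\theta'}$. The supremum of $(\sum\varepsilon u)^2/\|u\|_*^2$ is $\varepsilon^\top\mathbf K(I+\mathbf K)^{-1}\varepsilon$. The matrix in this form has norm at most one and trace at most $CN$. Gaussian concentration and $N\ge cL$ give (b).

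For (a), we use the matrix Bernstein inequality (Tropp 2012). A sum of independent centered symmetric matrices of size $m$, with norms at most $b$ and variance norm at most $v$, has norm above $t$ with probability at most $2m\exp\{-t^2/(2v+2bt/3)\}$. Compress $V$ and $\hat V$ to the range of $E$, and apply this to
$$
(V+\lambda)^{-1/2}(\hat V-V)(V+\lambda)^{-1/2}
$$
with $\lambda=CL$, $b=v=2/\lambda$ and $t=1/2$. We get $V\preceq2\hat V+\lambda$ on that range. The two trace bounds extend this to $V\preceq CL(\hat V+I)$ on the whole space, which is (a).

A Gaussian $Q$ also dominates a multiple of $N(0,s^2I)$ for small $s$. If $a^k\le n^{1-\zeta}$ and $\theta'=\theta$, then $V$ has at least $c(aL)^k$ eigenvalues above $n^{\zeta/2}$. The last operator inequality now gives the lower bound in (d).

For (c), let $T$ be the supremum of $\sum\langle R,e\rangle u-n\mathbb E\langle R,e\rangle u$ over unit vectors $e$ and functions $u=\langle w,\Phi\rangle$ with $\langle w,(V+L)w\rangle\le1$. Bounding the operator norm by the Hilbert–Schmidt norm gives
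$$
(\mathbb ET)^2\le\rho^2\operatorname{tr}V(V+L)^{-1}\le C\rho^2N .
$$
Each sum has variance at most $v=\rho^2$, and its summands are bounded by $b=C\rho/\sqrt L$. Talagrand's inequality (Bousquet 2002) states that $T\le2\mathbb ET+C\sqrt{vt}+Cbt$ with probability at least $1-e^{-t}$. With $t=rL$ we obtain $T\le C\rho\sqrt N$, and (a) completes the proof. ∎

Let $\Gamma_b$ denote convolution with $N(0,b^{-2}I)$.

**Lemma 2.** *Let $f\in C^\beta$ depend only on $P_Sx$, and let $b\ge1$. There is $g\in H_{(b,S)}$ with $\|g\|_\infty\le C\|f\|_\infty$, $\|g\|_{(b,S)}^2\le Cb^kL^{k/2}\|f\|_\infty^2$, and*
$$
\sup_{\mathbb B}|f-g|\le C\|f\|_{C^\beta}b^{-\beta}+\|f\|_\infty n^{-3}.
$$

*Proof.* Fix $J>\beta/2$. The kernel of $I-(I-\Gamma_b)^J$ on $S$ has integral one and vanishing moments of orders $1,\dots,2J-1$. Apply this operator to $f$ truncated to a ball of radius $C\sqrt L$. The claims follow from Taylor's theorem, Gaussian tail bounds and (R3). ∎

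**Lemma 3.** *Allow $f_0$ to vary with $n$ while remaining uniformly bounded. Suppose $b_0\to\infty$ and a deterministic $g_0\in H_{b_0}$ satisfies*
$$
b_0^d+\|g_0\|_{b_0}^2+n\|f_0-g_0\|_Q^2\le m\le n^{1-c}.
$$
*Call a cell admissible if its representative satisfies*
$$
a^k+\|h_\theta-g_0\|_*^2+n\|f_0-h_\theta\|_Q^2\le mL^C .
$$
*For a sufficiently large $C$, the posterior mass of the admissible cells tends to one in probability.*

*Proof.* Put $r_0=f_0-g_0$. By Markov's inequality, $\sum r_0^2+|\sum\varepsilon r_0|\le mL$ with probability tending to one. Lemma 1(d) and (4) at $(b_0,S_0)$ then give $\mathcal M\ge\exp(-\sum\varepsilon^2/2-mL^{C})$.

Take $C'$ large. By (3), Markov's inequality and the tail of $\pi_k$, the set $\{a^k>mL^{C'}\}$ has vanishing posterior mass. The same is true of the union of the cells with $F(\theta)>\sum\varepsilon^2+mL^{C'}$. For any remaining cell, put $u=h_\theta-g_0$. Lemma 1(b) gives
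$$
mL^{C'}\ge F(\theta)-\textstyle\sum\varepsilon^2\ge\frac12\sum u^2+\|h_\theta\|_\theta^2-C\sqrt N\|u\|_*-2mL .
$$
Since $N\le mL^C$, we get $\|u\|_*^2\le mL^C$. Lemma 1(a) bounds $n\|u\|_Q^2$. ∎

Under Assumption 2, Lemma 2 permits $b_0=n^{1/(2\beta+d)}$ and
$$
m=Cn^{d/(2\beta+d)}L^{d/2}. \tag{6}
$$
To pass from prediction to subspaces, we verify the sharpness property that Xu and Yu (2024) assume.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold. For each $\delta>0$ there is $c_\delta>0$ such that $\|f_0-h\|_Q\ge c_\delta$ whenever $h$ depends only on $P_Sx$ and $\tau(S)\ge\delta$. If $f_0\in C^2$, then $\|f_0-h\|_Q\ge c\,\tau(S)$.*

*Proof.* There is a unit vector $v\perp S$ with $|P_0v|=\tau(S)$. Since $h(x+tv)=h(x)$, we have
$$
\|\nabla_{tv}f_0\|_{L^2(U)}\le C\|f_0-h\|_Q
$$
whenever $U$ and $U+tv$ lie in a fixed compact subset of $\Omega$. For each $v$ with $|P_0v|\ge\delta$, Assumption 2 provides $U$ and $t$ that make the left side positive. By continuity it stays bounded below near $v$. Compactness proves the first claim.

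If $f_0\in C^2$, choose a compact $U\subset\Omega$ for which $\int_U\nabla f_0\nabla f_0^\top$ is positive definite on $S_0$, and fix a small $t$. By Taylor's theorem the left side is at least $c\tau(S)-C\tau(S)^2$. This treats small $\tau(S)$, and the first claim treats the rest. ∎

By Lemmas 3 and 4, $\tau(S)\to0$ uniformly over the admissible cells. We have $\tau(S)=1$ if $k<d$, and $\tau(S)=\|P_S-P_0\|_{\rm op}$ if $k=d$. For Theorems 1 and 2, it therefore remains to exclude $k>d$.

### Proof of Theorem 1

Put $\eta=1/(10d(d+2))$ and $\Xi(b)=b^d\{L^{d+1}+\log^\nu(2+b)\}$. Up to a constant, $\Xi(b)$ bounds both $D(b,S_0)$ and the prior terms in (4).

In Lemmas 5 and 6 the design is standard normal. Lemma 5 shows that a slowly varying function with small $L^2$ norm remains small slightly beyond the range of the data.

**Lemma 5.** *Let $a_0\le b\le L^{1/2-3\eta}$, and put $\ell=c_1\sqrt L/b^2$ for a sufficiently small constant $c_1$. Suppose $|\partial_v^ju|\le M(2b)^j\sqrt{j!}$ for all $j$ and all unit vectors $v$. Then*
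$$
|u(x)|\le e^{-L^\eta}\big(M+\sqrt n\|u\|_Q\big)\qquad\text{for }|x|\le\sqrt{2L}+\ell .
$$

*Proof.* Let $y$ be uniform on the ball with center $-3\ell x/|x|$ and radius $\ell$, using any direction if $x=0$. Put $J=\lceil256e^3\ell^2b^2\rceil$. Interpolate $t\mapsto u(x+ty)$ at the nodes $t_j=1+j/J$, $0\le j<J$, and evaluate at $t=0$. The Lagrange coefficients have absolute sum at most $(4J)^{J-1}/(J-1)!\le(4e)^J$. Since $|y|\le4\ell$, the remainder is at most $M(16\ell b)^J/\sqrt{J!}\le Me^{-J}$.

Each $x+t_jy$ is uniform on a ball of radius at least $\ell$ inside $\{|x'|\le\sqrt{2L}-\ell\}$. On this set $nq\ge ce^{\ell\sqrt L}$. Averaging over $y$ and using Cauchy–Schwarz gives
$$
|u(x)|\le Me^{-J}+C(4e)^J\ell^{-p/2}e^{-c_1L/(2b^2)}\sqrt n\|u\|_Q .
$$
Here $J$ is of order $c_1^2L/b^2$, and $L/b^2\ge L^{6\eta}$. For small $c_1$, both coefficients are eventually below $e^{-L^\eta}$. ∎

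The next lemma is the main comparison.

**Lemma 6.** *Let $\Theta$ be a deterministic set of at most $n^C$ pairs $\theta$ with $a\ge a_0$, $k>d$ and $\tau(S)\le1/2$. Fix $M\ge1$. With probability tending to one, the following holds for all $\theta\in\Theta$ and all $h\in H_\theta$ with*
$$
B:=a^kL^{k+1}+\|h\|_\theta^2\le n .
$$
*There are $\bar b\in[cL^\eta,n^{3/4}]$ and $\bar g\in H_{\bar b}$ such that*
$$
\mathcal R(\bar g)+M\{\|\bar g\|_{\bar b}^2+\Xi(\bar b)\}\le\mathcal R(h)+B/M. \tag{7}
$$

*Proof.* Round $B$ up to a power of two, which only changes $M$. Then $B$ takes $O(L)$ values. Since $k\ge d+1$,
$$
B\ge cL^{d+2},\qquad a^dL^{d+1}\le CB^{1-1/(d+2)}. \tag{8}
$$
Write $X=Z+W$ with $Z=P_0X$, so that $Z$ and $W$ are independent. With probability tending to one, all $|Z_i|$ are at most $R_n:=\sqrt{2L}+L^{\eta-1/2}$, and we assume this. All estimates below are uniform in $\theta$ and $h$.

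*Step 1: conditioning.* Let $G(z)=\mathbb E\,h(z+W)$. Then $G$ has norm at most $\|h\|_\theta$ in the RKHS of the averaged kernel
$$
\mathbb E\big[e^{i\xi^\top(z-z')}e^{-|(I-P_0)\xi|^2}\big],\qquad\xi\sim N(0,2a^2P_S).
$$
The covariance of $P_0\xi$ on $S_0$ has eigenvalues in $[3a^2/2,2a^2]$. Its density is therefore at most $C$ times that of $N(0,2a^2I_d)$.

Since $k>d$, there is a unit vector $v_0\in S\cap S_0^\perp$. The variable $v_0^\top\xi$ is independent of $P_0\xi$, and $\mathbb Ee^{-(v_0^\top\xi)^2}=(1+4a^2)^{-1/2}$. Thus (R1) gives
$$
\|G\|_a^2\le CB/a. \tag{9}
$$

*Step 2: smoothing the residual.* The residual $f_0-G$ need not be uniformly small. We correct $G$ by repeatedly smoothing this residual, as in Tukey's (1977) twicing. Let
$$
U_tf(z)=\mathbb Ef\big(e^{-t}z+\sqrt{1-e^{-2t}}\,Z\big)
$$
be the Ornstein–Uhlenbeck semigroup on $S_0$. It is self-adjoint on $L^2(Q)$ with spectrum in $[0,1]$, and its generator is $\mathcal L=\sum_j(\partial_j^2-z_j\partial_j)$. Put
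$$
b^2=B^{2\eta}a(a+\sqrt L),\qquad t=b^{-2},\qquad J=1/\eta,\qquad A=(I-U_t)^J,
$$
and define $r=A(f_0-G)$ and $g^\circ=f_0-r$. Since $r$ is a function of $z$ and $0\preceq A\preceq I$,
$$
\langle r,h-g^\circ\rangle_Q=\langle r,G-g^\circ\rangle_Q=-\langle A(f_0-G),(I-A)(f_0-G)\rangle_Q\le0. \tag{10}
$$

For $v\in H_a$, (R2) gives $|\mathcal L^Jv(z)|\le C\{a(a+|z|)\}^J\|v\|_a$. Also $I-U_t=-\int_0^tU_s\mathcal L\,ds$. With $\beta'=\min(\beta,1)$, it follows that for $|z|\le2C_0\sqrt L$,
$$
|Av(z)|\le CB^{-2}\|v\|_a,\qquad|Af_0(z)|\le C(\sqrt t+t|z|)^{\beta'}\le CB^{-\eta\beta'}. \tag{11}
$$
The first bound also holds with $H_{2a}$ in place of $H_a$.

We next approximate $g^\circ$ in $H_b$. Since $ta^2\to0$, formula (5) lets us undo the dilation and the convolution in $U_t$. This gives $G=U_t\tilde G$ with $\|\tilde G\|_{2a}\le C\|G\|_a$. The operator $I-A$ is a polynomial in $U_t$ without constant term. Hence
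$$
g^\circ=(I-A)f_0+U_tA\tilde G=U_tv,
$$
where $|v|\le C$ for $|z|\le2C_0\sqrt L$ by (11), and $|v|\le C\sqrt n$ everywhere. Set $g=U_t(v1_{\{|z|\le2C_0\sqrt L\}})$. Gaussian tail bounds, (R1) and (R3) give
$$
\sup_{|z|\le C_0\sqrt L}|g-g^\circ|\le n^{-3},\qquad\|g\|_\infty\le C,\qquad\|g\|_b^2\le Cb^dL^{d/2}\le C\,\Xi(b). \tag{12}
$$

*Step 3: passing to the sample.* Put $\delta=L^{-\eta\beta'}$. Let $\xi_z\in H_a$ represent the functional $v\mapsto Av(z)$, and define
$$
R(z)=1_{\{|z|\le C_0\sqrt L\}}\big(Af_0(z),\sqrt B\,\xi_z\big)\in\mathbb R\oplus H_a .
$$
This map depends only on $(a,B)$, and $\|R\|\le\delta$ by (8) and (11). The truncation of $r$ to $\{|z|\le C_0\sqrt L\}$ equals $\langle R,(1,-G/\sqrt B)\rangle$. The second vector has bounded norm by (9).

The functions $r$, $h$ and $g^\circ$ are bounded by $C\sqrt n$. Truncating $r$ and replacing $g^\circ$ by $g$ therefore changes the relevant sums, and $n$ times the relevant expectations, by $o(1)$. Lemma 1(c) and (10) show that, for $(g_*,b_*)=(g,b)$,
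$$
\textstyle\sum(f_0-g_*)(h-g_*)\le C\delta\sqrt{NL}\,\|h-g_*\|_*+1,\qquad NL\le B+\Xi(b_*). \tag{13}
$$

Suppose (13) holds for some $g_*\in H_{b_*}$, and put $\Delta=h-g_*$. Then
$$
\textstyle\mathcal R(h)-\mathcal R(g_*)=\sum\Delta^2-2\sum\varepsilon\Delta-2\sum(f_0-g_*)\Delta .
$$
Apply Lemma 1(b), the inequality $\delta\sqrt L\ge1$, and $\sum\Delta^2\ge2\delta(\|\Delta\|_*^2-B-\|g_*\|_{b_*}^2)$. This yields
$$
\mathcal R(h)-\mathcal R(g_*)\ge\delta\|\Delta\|_*^2-C\delta\{B+\|g_*\|_{b_*}^2+\Xi(b_*)\}. \tag{14}
$$

If $\sqrt L\le aB^{8\eta}$, then (8) gives $\Xi(b)\le CB^{6\eta d}a^dL^{d+1}=o(B)$. By (12) and (14), the pair $(g,b)$ satisfies (7).

Assume from now on that $\sqrt L>aB^{8\eta}$. Then $B\le L^C$, $b\le L^{1/2-3\eta}$ and $\Xi(b)\le L^C$. Fix a sufficiently large $C_1$. If $n\|h-g\|_Q^2\ge L^{C_1}$, Lemma 1(a) makes the first term on the right of (14) dominant, and $(g,b)$ again satisfies (7). We may thus also assume, by orthogonality, that
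$$
n\|h-G\|_Q^2+n\|g-G\|_Q^2=n\|h-g\|_Q^2<L^{C_1}. \tag{15}
$$

*Step 4: returning to $G$.* Give $H_b$ the Hilbert norm $(n\|\cdot\|_Q^2+\|\cdot\|_b^2)^{1/2}$. By (9), (12), (15) and (R1), the function $g-G$ has norm at most $L^{C_2}$ in this space, for a constant $C_2$. By Lemma 5, evaluation at any $z$ with $|z|\le R_n$ has norm at most $2e^{-L^\eta}$. Let $R'(z)$ be $L^{C_2}1_{\{|z|\le R_n\}}$ times the representer of this evaluation. Then $\|R'\|\le\delta$.

The function $h-G$ has conditional mean zero given $Z$, so $\mathbb E\,R(h-G)=0$ and $\mathbb E\,R'(h-G)=0$. At the data points, $f_0-G=r+(g-G)+O(n^{-3})$. Lemma 1(c), applied to $R$ and $R'$, therefore gives (13) for $(g_*,b_*)=(G,a)$. By (8), $\Xi(a)=o(B)$. Thus (9) and (14) imply
$$
\mathcal R(G)\le\mathcal R(h)+o(B). \tag{16}
$$
If $a\ge L^\eta$, then $\|G\|_a^2=o(B)$ by (9), and $(G,a)$ satisfies (7).

*Step 5: small $a$.* Suppose finally that $a<L^\eta$. Put $\ell=c_1\sqrt L/a^2$ and $U=\{z:|z|\le\sqrt{2L}+\ell/2\}$. By (15) and Lemma 5 applied to $h-G$,
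$$
|G(z)|\le1+|h(z+sv_0)|\qquad\text{for }z\in U,\ |s|\le\ell/2 .
$$
On $S_0\oplus\mathbb Rv_0$, the singular values of $P_S$ are at least $\sqrt3/2$. The restriction of $K_\theta$ to this space thus has bounded spectral density, which gives $\iint h(z+sv_0)^2\,dz\,ds\le CB$. Averaging over $s$, we obtain
$$
\textstyle\int_UG^2\le C(L^{d/2}+B/\ell).
$$

Set $\bar b=a^2L^\eta$, $T=I-(I-\Gamma_{\bar b})^d$, and
$$
\bar g=T(G1_U)+(I-T)G=G-T(G1_{U^c}).
$$
Every $Z_i$ is at distance at least $\ell/4$ from $U^c$, and $\ell\bar b=c_1L^{1/2+\eta}$. Gaussian tail bounds give $\mathcal R(\bar g)=\mathcal R(G)+o(1)$. By (R3) and (5),
$$
\|\bar g\|_{\bar b}^2\le C\bar b^d(L^{d/2}+B/\ell)+C(a/\bar b)^{3d}\|G\|_a^2 .
$$
This is $o(B)$, because $\bar b\le L^{3\eta}$, $1/\ell\le CL^{2\eta-1/2}$ and $(3d+2)\eta<1/2$. Also $\Xi(\bar b)\le CL^{d+1+3\eta d}=o(B)$. Together with (16), this proves (7). ∎

*Proof of Theorem 1.* Write $X=\mu+\Sigma^{1/2}X'$, with $X'$ standard normal. In the new coordinates, $K_\theta$ has spectral measure $N(0,2a^2\Sigma^{1/2}P_S\Sigma^{1/2})$. This measure is supported on $S'=\Sigma^{1/2}S$, and its covariance eigenvalues there are of order $a^2$.

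By (R1), $h_\theta$ belongs to the isotropic space $H_{(Ca,S')}$ of the new coordinates, with norm at most $C\|h_\theta\|_\theta$. In the same way, the space $H_{\bar b}$ of the new coordinates embeds boundedly in the space $H_{\lceil C\bar b\rceil}$ of the original ones. The property $\tau(S)\to0$ is preserved when $S_0$ is replaced by $\Sigma^{1/2}S_0$.

Lemma 6 therefore applies to the representative of every admissible cell with $k>d$. By (6) and Lemma 1(d), the corresponding $B$ is at most $n$ and at most $C\{D(\theta)+\|h_\theta\|_\theta^2\}$. Apply (4) at $(\lceil C\bar b\rceil,S_0)$, and then (7) with $M$ large:
$$
-2\log\mathcal M\le\mathcal R(\bar g)+C\{\|\bar g\|_{\bar b}^2+\Xi(\bar b)\}\le\mathcal R(h_\theta)+B/M\le F(\theta)-D(\theta)/2 .
$$
The posterior mass of the cell is at most $Ce^{-D(\theta)/4}\le Ce^{-cL^3}$. There are at most $n^C$ cells, so their total mass tends to zero. ∎

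### Proof of Theorem 2

We follow the idea of Jiang and Tokdar (2021) that finite smoothness makes an extra dimension polynomially expensive. Suppose an admissible cell has $k>d$, with $m$ as in (6). Then $a\le(mL^C)^{1/(d+1)}$. Put $t=m^{-1/(d+1)}n^{-\zeta}$ for a small $\zeta>0$. For a sufficiently large fixed $J$ and all $|y|\le t$, (R2) gives
$$
\|\nabla_y^Jh_\theta\|_\infty\le C(at)^J\|h_\theta\|_\theta\le1/n .
$$
Assumption 4 and admissibility imply
$$
ct^\alpha\le C\|f_0-h_\theta\|_Q+C/n\le L^Cn^{-\beta/(2\beta+d)} .
$$
Up to logarithmic factors, the left side is $n^{-\alpha d/\{(d+1)(2\beta+d)\}-\alpha\zeta}$. Since $\alpha d/(d+1)<\beta$, this is impossible for small $\zeta$ and large $n$. ∎

### Proof of Theorem 3

Write $X=(Z,W)\in\mathbb R^d\times\mathbb R^{p-d}$. We first construct a feature $\psi(z)$ that is nearly orthogonal to slower functions of $z$, but correlated with a slower function $\chi(z,w_1)$.

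**Lemma 7.** *In each case of Theorem 3, with a suitable $q$ in case (b), we have $\mathbb E(W\mid Z)=0$, and there is $\kappa\in(0,d)$ with the following property. For every $J\ge1$ and every large power of two $\omega$, there are $a_1\in[1,\omega]$ and smooth functions $\psi(z)$, $\chi(z,w_1)$ such that:*

*(i) $\|\psi\|_{C^j}\le C_j\omega^j$ and $\|\chi\|_{C^j}\le C_ja_1^j$ for all $j\ge0$;*

*(ii) $|\mathbb E\psi(Z)G(Z)|\le CM(b/\omega)^J$ whenever $b\ge1$ and the derivatives of $G$ of each order $j\le J$ are bounded by $Mb^j$;*

*(iii) $|\langle\psi,\chi\rangle_Q|\ge c\omega^{-p}$, and*
$$
\frac{\langle\psi,\chi\rangle_Q^2}{\|\psi\|_Q^2\|\chi\|_Q^2}\ge c\,\omega^{\kappa-d}a_1^{d+1}.
$$
*The constants may depend on $J$, but not on $\omega$.*

*Proof.* *Case (a).* Put $s=1-|Z|^2$ and $r=(p-d)/2$. The density of $s$ is proportional to $s^r(1-s)^{d/2-1}$. Given $Z$, we have $W=\sqrt s\,V$, with $V$ uniform on the unit ball of $\mathbb R^{p-d}$.

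Take a nonzero smooth $\vartheta\ge0$ with compact support in $(1,2)$. Take $H,H_0\in C_c^\infty(\mathbb R)$ with $H(t)=t^{2J}$ and $H_0(t)=1$ on $[-2,2]$. Define
$$
\psi=(\omega s)^{-r}\vartheta^{(J)}(\omega s),\qquad a_1=\sqrt\omega,\qquad\chi=H(a_1w_1)H_0(a_1s).
$$
Property (i) follows from the chain rule. For (ii), average $G$ over the sphere of radius $\sqrt{1-s}$ and integrate by parts $J$ times in $s$.

On the support of $\psi$ we have $\mathbb E(\chi\mid Z)=(\omega s)^J\,\mathbb EV_1^{2J}$. Since $\int t^J\vartheta^{(J)}(t)\,dt\ne0$, both $|\langle\psi,\chi\rangle_Q|$ and $\|\psi\|_Q^2$ are of order $\omega^{-r-1}$. The density of $V_1$ is bounded, so
$$
\|\chi\|_Q^2\le C\int_0^{C/a_1}\frac{s^r}{a_1\sqrt s}\,ds\le C\omega^{-r/2-3/4}.
$$
The squared correlation is at least $c\omega^{-r/2-1/4}$. This is (iii) with $\kappa=(3d-p-3)/4>0$.

*Case (b).* Increase $\gamma$ slightly if necessary, so that it is not an integer. Take a nonzero smooth $\vartheta(z)\ge0$ supported in $\{|z|<1/2\}$. Take a smooth even $\varpi(w)$ supported in $\{|w|<1/2\}$, with $\int\varpi=0$ and $\int w_1^2\varpi=1$. For small $\epsilon>0$, let
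$$
q(z,w)=q_0(z,w)+\epsilon\,\vartheta(z)\varpi(w)\sum_{j\ge1}2^{-j\gamma}\cos(2^jz_1).
$$
This density satisfies Assumption 1, and $\|q-q_0\|_{C^\gamma}\le C\epsilon$. It is even in $w$ and has the same $z$-marginal as $q_0$.

Set $\psi=\vartheta(z)\cos(\omega z_1)$, $a_1=1$ and $\chi=H(w_1)$, where $H\in C_c^\infty$ equals $t^2$ on $[-1,1]$. Property (i) is immediate. The $z$-marginal is smooth on the support of $\vartheta$, so integration by parts gives (ii). In $\langle\psi,\chi\rangle_Q$, the term with $2^j=\omega$ contributes $\frac\epsilon2\omega^{-\gamma}\int\vartheta^2$. All remaining contributions are oscillatory integrals whose sum decays faster than every power of $\omega$. Thus (iii) holds with $\kappa=d-2\gamma$. ∎

*Proof of Theorem 3.* Let $O_j$ be the set of links in $\mathcal C$ for which $\mathbb E\,\Pi(\dim S>d\mid\mathcal D_n)>1-1/j$ for some $n\ge j$. For fixed $n$, this expectation is continuous in the link with respect to the supremum norm. Hence $O_j$ is open, and by Baire's theorem it suffices to prove that it is dense.

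Fix $f\in\mathcal C$ and an integer $j_0$. We construct links $f_n$ with $\|f_n-f\|_{C^{j_0}}\to0$, under which $\Pi(\dim S\le d\mid\mathcal D_n)\to0$ in probability along a sequence of sample sizes.

Let $\omega\to\infty$ through powers of two, and put
$$
n=\omega^{2j_0+10p},\qquad m=\omega^{d-\kappa/4},\qquad\zeta=\frac{\kappa}{4(d+1)}.
$$
Take $\psi,\chi$ from Lemma 7, with $J$ sufficiently large in terms of $j_0,p,\kappa$. Define $\lambda>0$ by $n\lambda^2\|\psi\|_Q^2=m$, and let the truth be $f_n=f+\lambda\psi$. By (i) and (iii), both $\|\psi\|_Q$ and $\|\chi\|_Q$ are at least $c\omega^{-p}$. Therefore
$$
\lambda\le C\omega^{-j_0-3p}, \tag{17}
$$
and $\|f_n-f\|_{C^{j_0}}\to0$. Write $\mathcal R_0=\sum(\varepsilon+\lambda\psi)^2$.

*Dimensions at most $d$ gain nothing from $\psi$.* Lemma 2, with a large smoothness index, gives $g_0\in H_{\omega^\zeta}$ within $Cn^{-3}$ of $f$ on $\mathbb B$. Lemma 3 applies with this $g_0$ and with $Cm$ in place of $m$. On an admissible cell, Lemma 4 for the fixed link $f$ gives $\tau(S)^2\le L^Cm/n$. In particular, $k\ge d$.

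Suppose $k=d$, and write $h=h_\theta$. Then $a\le L^C\omega^{1-\kappa/(4d)}$, and $|P_S(0,w)|\le\tau(S)|w|$. By (R2),
$$
h(z,w)=h(z,0)+w^\top\nabla_wh(z,0)+O\big(a^2\tau(S)^2|w|^2\|h\|_\theta\big).
$$
The linear term is orthogonal to $\psi$, because $\mathbb E(W\mid Z)=0$. Apply (ii) to $h(\cdot,0)$ and to $f$. This gives
$$
n\lambda|\langle\psi,h-f\rangle_Q|\le L^C\lambda\sqrt m\,\big(n\omega^{-J\kappa/(4d)}+\omega^2m\big)=o(1),
$$
by (17) and the choice of $J$. Lemma 1(c), with $R=\lambda\psi$ and $u=h-g_0$, bounds the sampling error by $\lambda mL^C=o(1)$. Thus $\lambda\sum\psi(h-f)=o(1)$, uniformly over these cells.

Let $F'$ be the function $F$ computed from the responses $f(X_i)+\varepsilon_i$. Using $h$ as a candidate in the minimum that defines $F'$, we get
$$
\textstyle F(\theta)-F'(\theta)\ge\mathcal R_0-\sum\varepsilon^2-2\lambda\sum\psi(h-f)=\mathcal R_0-\sum\varepsilon^2-o(1).
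$$
Both $F$ and $F'$ vary by at most one on a cell. By (3) for $F'$ and Markov's inequality, the integral of $e^{-F/2}\,d\Pi$ over the admissible cells with $k\le d$ is
$$
O_P(1)\,e^{-\mathcal R_0/2}. \tag{18}
$$

*Dimension $d+1$ gains more than it costs.* Put $\lambda'=\lambda\langle\psi,\chi\rangle_Q/\|\chi\|_Q^2$, which tends to zero. By (iii),
$$
\mathcal G:=n\lambda'^2\|\chi\|_Q^2\ge c\,\omega^{3\kappa/4}a_1^{d+1}.
$$
The variable $\sum(\varepsilon+\lambda\psi-\lambda'\chi)^2-\mathcal R_0$ has mean $-\mathcal G$ and variance at most $C\mathcal G$. It is therefore below $-\mathcal G/2$ with probability tending to one.

Take $\theta_1=(a_1\omega^\zeta,\operatorname{span}(e_1,\dots,e_{d+1}))$. By (i) and Lemma 2 with a large smoothness index, some $h_1\in H_{\theta_1}$ is within $Cn^{-3}$ of $f+\lambda'\chi$ on $\mathbb B$. The quantities $\|h_1\|_{\theta_1}^2$ and $D(\theta_1)$, and the prior terms in (4), are all at most
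$$
L^C(a_1\omega^\zeta)^{d+1}=L^C\omega^{\kappa/4}a_1^{d+1}=o(\mathcal G).
$$
Hence $\mathcal M\ge\exp(-\mathcal R_0/2+\mathcal G/5)$ with probability tending to one. Together with (18) and Lemma 3, this shows that $\Pi(\dim S\le d\mid\mathcal D_n)\to0$ in probability. ∎

## Discussion

Under Assumptions 1–3, the posterior always concentrates on subspaces that nearly contain $S_0$. Whether it discards the remaining directions depends on the design. Gaussian conditional expectation increases frequencies by at most a constant factor, so an irrelevant direction offers little advantage. On the ball, or under a rough conditional density, conditional expectation can turn a slowly varying function into a rapidly varying one. An irrelevant direction then becomes useful for approximation.

The failure in Theorem 3 occurs along a subsequence and is generic in the topological sense. Category arguments for Bayesian inconsistency go back to Freedman (1965). Truths with widely separated scales are also known to spoil the coverage of adaptive credible sets (Szabó, van der Vaart and van Zanten 2015). Here such truths are not enough on their own, since Theorem 1 covers all of them.

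Our results assume fixed $p$, a known noise variance and a bounded link. Unlike Jiang and Tokdar (2021), we do not treat a growing ambient dimension. We also have not shown that the ranges $p<3d-3$ and $\gamma<d/2$ in Theorem 3 are the largest possible.
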